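\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\F{{\mathbf{F}}}
\def\E{{\mathbb{E}}}
\def\rank{{\rm rank}}

\begin{document}
\title{A Short Proof of the List-decodability of\\ Random $\F_q$-linear Rank Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a prime power $q$, a radius $0<\rho<1$ and a gap $\epsilon>0$, and let $n\le m$ tend to infinity with $n/m\to b\in[0,1]$. A theorem of Ding states that a random $\F_q$-linear rank metric code in $\F_q^{m\times n}$ of rate $(1-\rho)(1-b\rho)-\epsilon>0$ is $(\rho,O(\exp(1/\epsilon)))$-list decodable with high probability. We give a short, self-contained proof, which yields the smaller list size $(2/\epsilon)^{\log_2q}$. It rests on one inequality: adding a random generator to a code multiplies a certain potential by at most $q$ on average. The potential is adapted from one used for binary codes by Guruswami, H{\aa}stad, Sudan and Zuckerman and by Li and Wootters. The rank metric enters only through the volume of a ball.
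\end{abstract}

\section{Introduction}
Rank metric codes, which go back to Delsarte \cite{dels} and Gabidulin \cite{gab}, are sets of $m\times n$ matrices over $\F_q$ in which the size of an error is its rank. List decoding at radius $\rho$ asks that every ball of radius $\rho n$ contain few codewords. If $n/m\to b\le1$, a volume count rules this out at rates above the Gilbert--Varshamov bound $(1-\rho)(1-b\rho)$. The main theorem of Ding \cite[Theorem IV.1]{ding} states that at any rate $\epsilon$ below this bound, almost all $\F_q$-linear codes have list size $O(\exp(1/\epsilon))$. The obstacle to proving it is that the codewords in a list may be linearly dependent. We give a proof that never examines these dependencies.

\subsection{Known results}
Three methods have been applied to this problem.
\begin{itemize}
\item[(i)] Ding extracts a linearly independent subset from a long list and takes a union bound, as Zyablov and Pinsker \cite{zp} did in the Hamming metric. The list size obtained in \cite{ding} is $q^{\lceil4/\epsilon\rceil}$, which is $\exp(O(1/\epsilon))$ but not $O(\exp(1/\epsilon))$. Even when tightened, this union bound misses the stated list size for $\rho>1/\ln q$; see Remark~\ref{rem:zp}.

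\item[(ii)] Guruswami and Resch \cite{gr}, following \cite{ghk}, obtain list size $O(1/\epsilon)$ over every fixed field. They add two ingredients to the union bound of (i). One is an estimate for the sum of two random matrices of low rank. The other is a lemma on increasing chains, which rests on a $q$-ary Sauer--Shelah lemma.

\item[(iii)] For $q=2$, Li and Wootters \cite[Theorem 2.11]{lw} obtain list size $(\rho+b\rho-b\rho^2)/\epsilon+2$. This is the work closest to ours. They add generators one at a time and follow the exponential potential of Guruswami, H{\aa}stad, Sudan and Zuckerman \cite{ghsz}. Their analysis uses a tail bound at each step, a numerical recursion and a union bound over the steps. Jaber, Kumar and Zuckerman \cite{jkz} prove tail bounds for the same kind of potential in binary linear hashing.
\end{itemize}
For the Hamming metric over general fields, recent work determines the leading constant in the list size \cite{silas,yz} and gives the bound $O(q/\epsilon)$ uniformly in the radius \cite{km,yz}; see the account in \cite{elm}.

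\subsection{Our results}
We prove Ding's theorem for every fixed prime power $q$, radius $0<\rho<1$, ratio $0\le b\le1$ and gap $0<\epsilon<(1-\rho)(1-b\rho)$. For large $n$, the list size is at most $(2/\epsilon)^{\log_2q}$, except with probability $q^{-\epsilon mn/3}$. This list size is $O(\exp(1/\epsilon))$, with a constant that depends only on $q$.

The plan of following an exponential potential as generators are added belongs to \cite{ghsz,lw}. Our contribution consists of two changes to the potential.
\begin{itemize}
\item[(i)] We raise each list size to the power $1/\log_2q$. A new generator merges $q$ lists whose centers lie on a random line. These centers are only pairwise independent, which is why the earlier argument needs $q=2$. After the change only the two longest lists matter, and pairwise independence is enough.
\item[(ii)] We take a logarithm. The recursion becomes linear, and one use of Markov's inequality replaces the whole step-by-step analysis.
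\end{itemize}
The resulting proof needs no union bound over centers or lists, and neither of the ingredients of \cite{gr}. Our claim of simplicity concerns the theorem with its stated list size. If only the weaker bound $q^{O(1/\epsilon)}$ is wanted, the Zyablov--Pinsker argument remains shorter. For $q\ge3$ we do not recover the stronger bound $O(1/\epsilon)$ of \cite{gr}.

\subsection{Organization}
Section II fixes notation and estimates the volume of a ball. Section III recalls the standard treatment of unrestricted random codes, for comparison. Section IV proves the main theorem, using only the upper bound in Lemma~\ref{lem:vol}. Section V closes with two questions.

\section{Preliminary}
\subsection{Rank Metric Codes}
Throughout, $q$ is a fixed prime power, $n\le m$, $N=mn$ and $V=\F_q^{m\times n}$. The distance between $x,y\in V$ is $\rank(x-y)$. A code is a nonempty set $C\subseteq V$, and its rate is $(\log_q|C|)/N$.

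\begin{defn}[Rank Metric Ball]
For $0<\rho<1$, let $B=\{y\in V:\rank(y)\le\rho n\}$. The ball of radius $\rho n$ about $x$ is $x+B$, and its density is $\beta=|B|/q^N$.
\end{defn}

We need only a crude form of the usual volume estimate.

\begin{lem}\label{lem:vol}
Let $r=\lfloor\rho n\rfloor$. Then $2^{-n}\le\beta\,q^{(m-r)(n-r)}\le2^n$. Consequently, as $n\to\infty$,
\begin{equation}\label{eq:vol}
\beta=q^{-\left((1-\rho)(1-\rho n/m)+o(1)\right)N}.
\end{equation}
\end{lem}
\begin{proof}
A matrix in $B$ has $r$ columns that span the others. There are at most $2^n$ choices for their positions, $q^{mr}$ for their entries and $q^{r(n-r)}$ for the other columns. Since $mr+r(n-r)=N-(m-r)(n-r)$, the upper bound follows. For the lower bound, choose the first $r$ columns linearly independent, in at least $(q^m/2)^r$ ways, and the others in their span, in $q^{r(n-r)}$ ways.
\end{proof}

\subsection{List Decoding}
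\begin{defn}
The list size of a code $C$ at $x\in V$ is $f_C(x)=|(x+B)\cap C|$. We call $C$ \emph{$(\rho,L)$-list decodable} if $f_C(x)\le L$ for all $x$.
\end{defn}

We write $\E_x$ for the average over $x\in V$. The following standard identity shows which rates are possible.

\begin{prop}\label{prop:avg}
Every code satisfies $\E_xf_C(x)=|C|\beta$. In particular, if $n/m\to b$ and $R>(1-\rho)(1-b\rho)$ is fixed, every code of rate $R$ has a list of size $q^{\Omega(N)}$.
\end{prop}
\begin{proof}
Each codeword lies in $x+B$ for exactly $|B|$ centers $x$. Now apply \eqref{eq:vol}.
\end{proof}

\section{Random Rank Metric Codes}
Without linearity, the classical union bound \cite{elias} suffices. We recall the resulting theorem of \cite{ding} and claim nothing new for it.

\begin{thm}
Let $0<R<1$, $0<\epsilon<1-R$, $m\ge4/\epsilon$ and $n/m\le\epsilon$. A uniformly random subset $C\subseteq V$ of size $\lfloor q^{RN}\rfloor$ is $(1-R-\epsilon,4/\epsilon)$-list decodable with probability at least $1-q^{-N}$.
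\end{thm}
\begin{proof}
For $\rho=1-R-\epsilon$ we have $(1-\rho)(1-\rho n/m)\ge R+3\epsilon/4$. Hence Lemma~\ref{lem:vol} gives $|C|\beta\le2^nq^{-3\epsilon N/4}\le q^{-\epsilon N/2}$. Let $\ell=\lceil4/\epsilon\rceil$. Any $\ell$ distinct points lie in $C$ with probability at most $(|C|/q^N)^\ell$. So some ball contains $\ell$ codewords with probability at most $q^N(|C|\beta)^\ell\le q^{-N}$.
\end{proof}

\section{Random $\F_q$-linear Rank Metric Codes}
For a random subspace, the estimate just used for $\ell$ distinct points fails when the points are linearly dependent. We therefore build the code one generator at a time.

\begin{defn}
A random $\F_q$-linear code of rate $R$ is a uniformly random $\F_q$-subspace of $V$ of dimension $k=\lfloor RN\rfloor$.
\end{defn}

\begin{thm}\label{thm:main}
Fix a prime power $q$ and numbers $0<\rho<1$, $0\le b\le1$, $\epsilon>0$ with $R=(1-\rho)(1-b\rho)-\epsilon>0$. Let $n\to\infty$ with $n\le m$ and $n/m\to b$. For all large $n$, with probability at least $1-q^{-\epsilon mn/3}$, a random $\F_q$-linear code of rate $R$ is $(\rho,L)$-list decodable, where
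\[
L=(2/\epsilon)^{\log_2q}=O_q(\exp(1/\epsilon)).
\]
\end{thm}

\begin{proof}
Put $p=\log_2q\ge1$ and $\lambda=(eq^N)^{\epsilon/2}$. For a subspace $D\subseteq V$, define
\[
\Phi(D)=\ln\E_x\,\lambda^{f_D(x)^{1/p}}\ \ge0 .
\]
We claim that
\begin{equation}\label{eq:step}
\E_v\,\Phi(D+\F_qv)\le q\,\Phi(D).
\end{equation}

Fix $x,v\in V$ and let $D'=D+\F_qv$. Sort the $q$ numbers $f_D(x+tv)$, $t\in\F_q$, and write the two largest as $a^p$ and $c^p$, with $a\ge c\ge0$. Convexity of $z\mapsto z^p$ gives $(a+c)^p-a^p\ge(2c)^p-c^p=(q-1)c^p$. Since $D'$ is the union of the sets $D-tv$,
\begin{equation}\label{eq:two}
f_{D'}(x)\le\sum_tf_D(x+tv)\le a^p+(q-1)c^p\le(a+c)^p .
\end{equation}
Let $g(y)=\lambda^{f_D(y)^{1/p}}-1\ge0$. Then $\lambda^a\lambda^c$ is the product of two of the $q$ factors $1+g(x+tv)$, so
\[
\lambda^{f_{D'}(x)^{1/p}}\le\lambda^a\lambda^c
\le1+\sum_tg(x+tv)+\sum_{\{s,t\}}g(x+sv)\,g(x+tv),
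\]
where the last sum runs over the two-element subsets of $\F_q$. Now let $x$ and $v$ be independent and uniform. For $s\ne t$, the points $x+sv$ and $x+tv$ are again independent and uniform. With $T=\E_yg(y)$, we get
\[
\E_v\,e^{\Phi(D')}\le1+qT+\binom q2T^2\le(1+T)^q=e^{q\Phi(D)},
\]
and \eqref{eq:step} follows from Jensen's inequality.

Let $C$ be the span of $k$ independent uniform elements of $V$. We have $\Phi(\{0\})=\ln(1+(\lambda-1)\beta)\le\lambda\beta$, so $k$ applications of \eqref{eq:step} give
\begin{equation}\label{eq:mean}
\E\,\Phi(C)\le\lambda q^k\beta .
\end{equation}
A single center $x$ with $f_C(x)\ge L$ forces $\Phi(C)\ge\ln(q^{-N}\lambda^{2/\epsilon})=1$. By Markov's inequality, this has probability at most $\lambda q^k\beta$.

Finally, the $k$ generators are linearly independent with probability at least $1-\sum_{i=0}^{k-1}q^{i-N}\ge1/2$, as $k<N$. Conditioned on this event, $C$ is a uniformly random subspace of dimension $k$. By Lemma~\ref{lem:vol}, such a subspace therefore fails with probability at most
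\[
2\lambda q^k\beta\le q^{-(\epsilon/2-o(1))N}\le q^{-\epsilon N/3}
\]
for large $n$.
\end{proof}

\begin{rem}
Inequality \eqref{eq:mean} holds for every $\lambda\ge1$, and another choice improves the constant. Define $\ell$ by $\ell^p=\lfloor((1-R)/\epsilon)^p\rfloor+1$ and take $\lambda=(eq^{N-k})^{1/\ell}$. Since $f_C$ is constant on cosets of $C$, a list of size at least $\ell^p$ still forces $\Phi(C)\ge1$ when $\dim C=k$. The failure probability is at most $q^{((1-R)/\ell-\epsilon+o(1))N}$, which tends to $0$ because $\ell>(1-R)/\epsilon$. So list size $((1-R)/\epsilon)^{\log_2q}$ suffices with high probability. For $q=2$ this equals $(\rho+b\rho-b\rho^2)/\epsilon+1$, which recovers the list size of \cite{lw}.
\end{rem}

\begin{rem}\label{rem:zp}
For comparison, here is the argument of \cite{zp} in a tight form. Let $h=1-(1-\rho)(1-b\rho)\ge\rho$ and fix an integer $d\ge1$. If some list has more than $q^{d-1}$ elements, then $B$ contains $d+1$ affinely independent points whose differences lie in $C$. This has probability at most
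\[
|B|^{d+1}q^{(k-N)d}=q^{(h-\epsilon d+o(1))N}.
\]
The choice $d=\lceil4/\epsilon\rceil$ recovers the list size and the failure probability $q^{-N/2}$ that appear inside the proof in \cite{ding}. That probability is smaller than ours, at the price of exponentially longer lists. The least $d$ with $h-\epsilon d<0$ gives list size $q^{\lfloor h/\epsilon\rfloor}$, which is $O(\exp(1/\epsilon))$ only when $h\ln q\le1$.
\end{rem}

\section{Conclusion}
Over a fixed field, inequality \eqref{eq:step} and the volume of a ball show that almost all $\F_q$-linear rank metric codes of rate $\epsilon$ below the Gilbert--Varshamov bound have list size polynomial in $1/\epsilon$. By Proposition~\ref{prop:avg}, that bound on the rate cannot be raised. The method leaves two questions.
\begin{itemize}
\item[(1)] The case $a=c$ of \eqref{eq:two} forces $p\ge\log_2q$. Is there an equally short proof of list size $O(1/\epsilon)$ for $q\ge3$?
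\item[(2)] For $\F_{q^m}$-linear codes the exponent becomes $m\log_2q$, so the bound is no longer constant. Can another potential handle these codes?
\end{itemize}

\end{document}
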